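# Sharp worst-case rates of two-term and three-term conjugate gradient methods with exact line search for smooth convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid conjugate gradient methods often combine a freely chosen conjugate parameter, a truncation at zero and a third term. We determine what these ingredients can achieve under the exact line search, for convex functions with $L$-Lipschitz gradient in arbitrary dimension, when the starting point lies within distance $R$ of a minimizer. The best worst-case error after $N$ iterations is of order $LR^2$ for two-term directions with nonnegative parameters, $LR^2/N$ for two-term directions with real parameters, and $LR^2/N^2$ for three-term directions. For each $N$, each lower bound holds on one function for all parameter sequences at once, so it also covers randomized rules and rules that know the whole objective. The main proof uses a conservation law for angular momentum. It further shows that a third term used in at most $m$ iterations leaves a worst-case error of order at least $LR^2/((m+1)^2N)$. Finally, for the hybrid three-term family of Jiang, Liao, Yin and Jian with weak Wolfe parameter $\delta\le 1/40$, we show that admissible step-lengths can leave an error of order $N^{-\chi}$, where $\chi=\ln 256/\ln(0.4/\delta)$, whatever conjugate parameter is used.

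**Keywords** Conjugate gradient method · Three-term direction · Exact line search · Worst-case complexity · Smooth convex optimization

**Mathematics Subject Classification (2010)** 65K10 · 90C25 · 90C60

## 1 Introduction

Consider the unconstrained problem $\min_{x\in\mathbb R^n}f(x)$, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A conjugate gradient method (CGM) generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1, \tag{1}$$

$$d_k=-g_k+\beta_kd_{k-1},\qquad k\ge2. \tag{2}$$

In its original form it uses the exact line search

$$\alpha_k\in\operatorname*{arg\,min}_{\alpha\in\mathbb R}f(x_k+\alpha d_k), \tag{3}$$

so the conjugate parameter $\beta_k$ is the only thing left to design. Many formulas have been proposed; see the survey [1]. Three standard ones are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

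Following Gilbert and Nocedal [2] and Dai and Yuan [3], negative values are commonly replaced by zero. Jiang et al. [4] showed that, after such a truncation and with a suitable third term, every conjugate parameter gives a globally convergent method. This raises the question of how fast the best choice can be.

Existing negative results concern particular formulas or predetermined coefficients. Nemirovsky and Yudin [5] and Das Gupta et al. [6] gave examples on which classical CGMs do no better than steepest descent. Kuruzov et al. [7] did so for the plane-search CGM and related subspace methods. For the heavy-ball method, the accelerated rate was ruled out for constant coefficients in [8] and for predetermined nonnegative schedules in [9]. On the other hand, the optimal rate $O(1/N^2)$ is attained by methods that keep an auxiliary sequence [10–12] or switch to accelerated gradient steps [13]. These results leave open whether some adaptive choice of $\beta_k$ makes (1)–(3) optimal.

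We answer this question for convex functions with $L$-Lipschitz gradient. As in the standard complexity theory [10], the dimension is unrestricted, and $f_{N+1}-f^*$ is measured against a bound $R$ on the distance from $x_1$ to a minimizer. The contributions are as follows.

- Under (3), no sequence of real conjugate parameters guarantees an error of smaller order than $LR^2/N$ (Theorem 2). This is the main result. The same theorem shows that a third term must be active in order $\sqrt N$ iterations or more to reach the optimal rate.
- Under (3), nonnegative conjugate parameters guarantee no rate at all in terms of $L$ and $R$ (Theorem 1).
- Both bounds are sharp in order. The parameter $\beta_k=1-L\alpha_{k-1}$ attains $LR^2/N$, and a three-term direction of the form used in [4] attains $LR^2/N^2$ (Theorems 3 and 4).
- Under the weak Wolfe line search, the worst-case exponent of every member of the family in [4] tends to zero with the sufficient decrease parameter (Theorem 5).

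Section 2 describes the directions and two algorithms. Section 3 proves the lower bounds for the exact line search, and Section 4 the matching upper bounds. Section 5 treats the weak Wolfe line search, and Section 6 concludes.

## 2 Motivation and algorithms

Liu et al. [14] studied directions of the form

$$d_k=-g_k+\beta_kd_{k-1}+\theta_kg_{k-1}. \tag{4}$$

The family of Jiang et al. [4] has this form. For any number $\beta_k$ and a fixed $\eta\in(0,1)$, it takes

$$d_k=-g_k+(1-\lambda_k)\max\{0,\min\{\beta_k,\beta_k^{\rm DY}\}\}\,d_{k-1}-\eta\lambda_k\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}g_{k-1},\qquad \lambda_k=\frac{|g_k^Td_{k-1}|}{\|g_k\|\|d_{k-1}\|}. \tag{5}$$

An exact line search gives $g_k^Td_{k-1}=0$. Then (5) reduces to (2) with a nonnegative parameter. The third terms of Zhang et al. [15] and Narushima et al. [16] vanish for the same reason. So there are three classes to compare: (2) with $\beta_k\ge0$, (2) with $\beta_k\in\mathbb R$, and (4) with $\beta_k,\theta_k\in\mathbb R$.

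An exact step can carry the iterate far from the minimizer. Both algorithms below guard against this by keeping, on the search line, an auxiliary point that stays close to the minimizer. Using a line search to make the gradient orthogonal to the direction of such a point is a known device; see [11, 12]. Here it is encoded in the recurrences (2) and (4). Both algorithms stop if they meet a zero gradient.

---

**Algorithm 1** (two terms)

**Step 0.** Given $x_1$ and $L$, set $d_1=-g_1$ and $k=1$.

**Step 1.** Compute $\alpha_k$ by (3) and $x_{k+1}$ by (1).

**Step 2.** Set $d_{k+1}=-g_{k+1}+(1-L\alpha_k)d_k$. Increase $k$ by one and return to Step 1.

---

**Algorithm 2** (three terms)

**Step 0.** Given $x_1$, set $d_0=0$, $c_1=0$, $A_0=0$ and $j=1$.

**Step 1.** Let $k=2j-1$. Choose any $\beta_k\ne0$ with $|\beta_k|\|d_{k-1}\|\le\|g_k\|$. Set $d_k=-g_k+\beta_kd_{k-1}$ and compute $x_{k+1}$ by (1) and (3).

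**Step 2.** Let $a_j$ be the positive root of $a^2\|g_k\|^2=2(A_{j-1}+a)(f_k-f_{k+1})$. Set $A_j=A_{j-1}+a_j$ and
$$r_j=(c_j/\beta_k-\alpha_k)d_k+(c_j/\beta_k-a_j)g_k.$$

**Step 3.** Choose $\tau_j$ with
$$|\tau_j|=\frac{j(j+1)\|g_1\|\|g_{k+1}\|}{f_1-f_2},\qquad \tau_jg_{k+1}^Tr_j\le0.$$
Set $d_{k+1}=-g_{k+1}+\tau_jr_j$ and compute $x_{k+2}$ by (1) and (3).

**Step 4.** Set $c_{j+1}=1/\tau_j-\alpha_{k+1}$. Increase $j$ by one and return to Step 1.

---

Every direction of Algorithm 2 has the form (4), and neither $L$ nor $R$ is needed.

## 3 Lower bounds under the exact line search

We use the following assumptions.

- **A1** The level set $\{x: f(x)\le f(x_1)\}$ is bounded.
- **A2** The function $f$ is convex, and its gradient is $L$-Lipschitz on $\mathbb R^n$.
- **A3** Some minimizer $x^*$ satisfies $\|x_1-x^*\|\le R$. We write $f^*=f(x^*)$.

The classes of directions and the line search conditions considered here are invariant under rescaling of $x$ and $f$. It therefore suffices to bound $(f_{N+1}-f^*)/(LR^2)$ from below for one pair $(L,R)$.

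Our function is a quadratic plus one term that fixes the first direction and is inactive afterwards. That a wrong first direction slows a CGM on a quadratic goes back to Crowder and Wolfe [17]. In their setting a restart removes the difficulty. In ours, the first direction is the only means of returning to the minimizer, so discarding it does not help.

### 3.1 The test function

We use a variant of Nesterov's tridiagonal quadratic [10]. For $\xi\in\mathbb R^M$, $M\ge2$ and $0<\gamma\le1$, let

$$V_\gamma(\xi)=\frac\gamma2\xi_1^2+\frac12\sum_{i=1}^{M-1}(\xi_{i+1}-\xi_i)^2.$$

It is positive definite, and its Hessian has norm at most 4. The Cauchy–Schwarz inequality and differentiation give

$$|\xi_i-\xi_M|\le\sqrt{2MV_\gamma(\xi)}\quad\text{for all } i, \tag{6}$$

$$\xi_j=\dots=\xi_M\ \Longrightarrow\ \text{entries } j+1,\dots,M \text{ of }\nabla V_\gamma(\xi)\text{ vanish}. \tag{7}$$

We also need a discrete form of Bernstein's polynomial inequality. For two-term methods only the trivial case $m=0$ is used.

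**Lemma 1** *Let $m\ge0$ and $\nu=2m+1$. For $0\le i\le m$ put $t_i=\sin\frac{(2i+1)\pi}{2\nu}$ and $\mu_i=t_i^2$. Then $1/\nu\le t_i\le1$, and there are weights $w_i>0$ with sum 1 such that every polynomial $P$ of degree at most $m$ satisfies*

$$|P(0)|\le\nu\sum_{i=0}^m w_it_i|P(\mu_i)|. \tag{8}$$

*Proof* The bound on $t_i$ follows from $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$. Lagrange interpolation gives $P(0)=\sum_il_iP(\mu_i)$, where $l_i=\prod_{j\ne i}\mu_j/(\mu_j-\mu_i)$ has sign $(-1)^i$.

Write $\sin\nu\varphi=\nu\sin\varphi\,P_*(\sin^2\varphi)$. Then $P_*$ has degree $m$, $P_*(0)=1$ and $P_*(\mu_i)=(-1)^i/(\nu t_i)$. Hence the numbers $w_i=|l_i|/(\nu t_i)$ sum to 1, and (8) follows. □

Fix $m\ge0$, $M\ge2$ and $\rho$ with $1/M\le\rho\le1/(2\nu)$. A point $x$ consists of planar blocks $z_0(x),\dots,z_m(x)\in\mathbb R^2$ and a block $\xi(x)\in\mathbb R^M$. Put

$$\gamma=\frac1{64M},\qquad S=8\rho\sqrt M,\qquad \ell=S\sqrt M\ge8,\qquad \kappa=\frac{\rho^2}{\sum_iw_i\mu_i}\le\frac14,$$

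$$q(x)=\frac12\sum_{i=0}^m\mu_i\|z_i\|^2+V_\gamma(\xi).$$

Note that $\gamma S^2=\rho^2$. With $\mathbf 1$ the vector of ones, define $u$, $\hat x$ and the starting point by

$$z_i(u)=\sqrt{w_i}\,(1,0),\qquad z_i(\hat x)=\sqrt{w_i}\,(-\kappa,\rho/t_i),\qquad \xi(u)=\xi(\hat x)=S\mathbf 1,\qquad x_1=\hat x-(1+1/\ell)u.$$

With $t_+=\max\{t,0\}$, let

$$h=-\frac4\ell u-\nabla q(x_1),\qquad f(x)=q(x)+\frac{(h^Tx)_+^2}{2h^Tx_1}, \tag{9}$$

$$\Omega=\{x:\ q(x)\le 9\rho^2/8,\ \ \xi_M(x)\ge S/2\}.$$

**Lemma 2** *The function (9) has the following properties.*

1. *It satisfies A1–A3 with $x^*=0$, $f^*=0$ and $LR^2\le45$.*
2. *On $\Omega$ we have $f=q$, $\nabla f=\nabla q$ and $f\ge\rho^2/21$.*
3. *The first direction is $d_1=(4/\ell)u$, and (3) gives $x_2=\hat x\in\Omega$.*

*Proof* Let $b=1+1/\ell+\kappa\le11/8$. Then $z_i(x_1)=\sqrt{w_i}\,(-b,\rho/t_i)$ and $\xi(x_1)=-\mathbf 1/\sqrt M$. Since $\rho/t_i\le1/2$, we obtain $\|x_1\|^2\le3.15$ and $2q(x_1)\le2.15$. Therefore

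$$h^Tx_1=4+4b/\ell-2q(x_1)\ge1.85.$$

The planar blocks of $h$ are $\sqrt{w_i}\,(\mu_ib-4/\ell,\,-\rho t_i)$, and their squared norms sum to at most 2.15. Every entry of $\xi(h)$ lies in $[-4/\sqrt M,-3/\sqrt M]$. Thus $\|h\|^2/h^Tx_1\le18.15/1.85<10$. So $f$ is convex and coercive, its minimizer is 0, and we may take $L=14$ and $R^2=3.15$. This proves the first assertion.

Let $x\in\Omega$. By (6), $\xi_i\ge S/2-\frac32\rho\sqrt M=5S/16$ for all $i$. Also $\sum_i\|z_i\|^2\le2\nu^2q(x)\le9/16$. Hence

$$h^Tx\le\tfrac34\sqrt{2.15}-\tfrac{15}{16}\ell<0,$$

so $f=q$ near $x$. Moreover $q(x)\ge\gamma\xi_1^2/2\ge25\rho^2/512\ge\rho^2/21$. This proves the second assertion.

Finally, $\nabla f(x_1)=\nabla q(x_1)+h=-(4/\ell)u$. We have $2q(\hat x)=(2+\kappa)\rho^2\le9\rho^2/4$, so $\hat x\in\Omega$, and

$$\nabla f(\hat x)^Tu=-\kappa\sum_iw_i\mu_i+\gamma S^2=0.$$

As $f$ is strictly convex, $\hat x$ is its only minimizer on the first search line. □

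The next lemma shows that the coordinate $\xi_M$ can be moved only by what remains of the first direction.

**Lemma 3** *Let $x_2=\hat x$ and $2\le k\le M$. Suppose that $x_2,\dots,x_k\in\Omega$ and*

$$d_l\in\beta_ld_{l-1}+\operatorname{span}\{g_2,\dots,g_l\} \tag{10}$$

*for $2\le l\le k$. Then $\xi_M(d_k)=(4S/\ell)\,\beta_2\cdots\beta_k$.*

*Proof* We use induction on $l$, with the hypothesis that $\xi(x_l)$ and $\xi(d_{l-1})$ are each constant on the indices $l-1,\dots,M$. This holds for $l=2$.

By (7), the $\xi$-blocks of $g_2,\dots,g_l$ vanish on the indices $l,\dots,M$. On these indices $\xi(d_l)=\beta_l\xi(d_{l-1})$, so $\xi(d_l)$ and $\xi(x_{l+1})$ are constant there. This continues the induction and gives the formula. □

### 3.2 Nonnegative conjugate parameters

**Theorem 1** *For every $N\ge1$ and $L,R>0$, there are $f$ and $x_1$ in dimension $N+3$ that satisfy A1–A3 and have the following property. Suppose that $\alpha_1$ is given by (3). For $2\le k\le N$, suppose that $d_k$ satisfies (10) with $\beta_k\ge0$, that $\alpha_k\ge0$, and that $f_{k+1}\le f_k$. Then*

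$$f_{N+1}-f^*\ge\frac{LR^2}{4000}.$$

*Proof* Take $m=0$, $\rho=1/2$ and $M=N+1$ in (9). Suppose $x_2,\dots,x_k\in\Omega$ with $k\le N$. Lemma 3 gives $\xi_M(x_{k+1})\ge\xi_M(x_k)$, and $q(x_{k+1})\le f_{k+1}\le f_2\le9\rho^2/8$. Hence $x_{k+1}\in\Omega$. By induction and Lemma 2, $f_{N+1}\ge1/84\ge LR^2/3780$. □

Under (3), this covers steepest descent, the FR and DY methods, every formula truncated at zero, and the whole family (5).

### 3.3 Arbitrary conjugate parameters

A negative parameter reverses the sign in Lemma 3, so the method can turn back. A conservation law limits how fast it can do so.

For $a,b\in\mathbb R^2$ let $a\wedge b=a_1b_2-a_2b_1$, and define the angular momenta

$$J_{k,i}=z_i(x_k)\wedge z_i(d_k).$$

Neither a step along $d_k$ nor the addition of a radial gradient changes such a quantity. This is the mechanism by which the Störmer–Verlet scheme conserves angular momentum [18]. We consider all directions

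$$d_k=\zeta_kg_k+\beta_kd_{k-1}+\theta_kg_{k-1},\qquad \zeta_k,\beta_k,\theta_k\in\mathbb R,\quad k\ge2. \tag{11}$$

Since $g_1=-d_1$, we may assume $\theta_2=0$.

**Lemma 4** *Let $x_2=\hat x$ and $2\le k\le M$. Suppose that $x_2,\dots,x_k\in\Omega$, that the directions have the form (11), and that at most $m$ of $\theta_3,\dots,\theta_k$ are nonzero. Then $s_k=x_{k+1}-x_k$ satisfies*

$$|\xi_M(s_k)|\le\tfrac32\,\nu S\sqrt{2q(s_k)}. \tag{12}$$

*Proof* For $2\le l\le k$ we have $z_i(g_l)=\mu_iz_i(x_l)$, so $z_i(x_l)\wedge z_i(g_l)=0$. From $x_l=x_{l-1}+\alpha_{l-1}d_{l-1}$ we get

$$z_i(x_l)\wedge z_i(d_{l-1})=J_{l-1,i},\qquad z_i(x_l)\wedge z_i(x_{l-1})=-\alpha_{l-1}J_{l-1,i}.$$

Substituting (11) gives $J_{l,i}=(\beta_l-\theta_l\alpha_{l-1}\mu_i)J_{l-1,i}$. Therefore

$$J_{k,i}=P(\mu_i)J_{1,i},\qquad P(\mu)=\prod_{l=2}^k(\beta_l-\theta_l\alpha_{l-1}\mu),\qquad J_{1,i}=-\frac{4\rho w_i}{\ell t_i}.$$

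The polynomial $P$ has degree at most $m$, and Lemma 3 says that $\xi_M(d_k)=(4S/\ell)P(0)$. Hence (8) yields

$$|\xi_M(d_k)|\le\frac{\nu S}{\rho}\sum_i\mu_i|J_{k,i}|.$$

Multiplying by $|\alpha_k|$ and using the Cauchy–Schwarz inequality, we obtain

$$|\xi_M(s_k)|\le\frac{\nu S}\rho\sum_i\mu_i\|z_i(x_k)\|\|z_i(s_k)\|\le\frac{\nu S}\rho\sqrt{2q(x_k)}\sqrt{2q(s_k)}.$$

Since $2q(x_k)\le9\rho^2/4$, this proves (12). □

**Theorem 2** *For all integers $N\ge1$, $m\ge0$ and all $L,R>0$, there are $f$ and $x_1$ in dimension $5(2m+1)N+2m+2$ that satisfy A1–A3 and have the following property. Every sequence generated by (1), (3) and (11), with at most $m$ of $\theta_3,\dots,\theta_N$ nonzero, satisfies*

$$f_{N+1}-f^*\ge\frac{LR^2}{24000\,(2m+1)^2N}.$$

*In particular, on one function of $5N+2$ variables, (1)–(3) leaves an error of at least $LR^2/(24000N)$ for every sequence of real conjugate parameters.*

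*Proof* Take $\rho=1/(5\nu\sqrt N)$ and $M=5\nu N$ in (9). The function $f-q$ is convex and $g_{l+1}^Ts_l=0$, so $f_l-f_{l+1}\ge q(s_l)$ for every $l$. Consequently

$$\sum_{l=2}^N2q(s_l)\le2f_2\le\frac{9\rho^2}4.$$

Suppose $x_2,\dots,x_k\in\Omega$ with $k\le N$. By (12) and the Cauchy–Schwarz inequality,

$$|\xi_M(x_{k+1})-S|\le\frac32\nu S\sum_{l=2}^k\sqrt{2q(s_l)}\le\frac94\,\nu\rho\sqrt N\,S=\frac9{20}S.$$

Also $q(x_{k+1})\le f_{k+1}\le f_2$, so $x_{k+1}\in\Omega$. By induction $x_{N+1}\in\Omega$, and Lemma 2 gives

$$f_{N+1}\ge\frac{1}{525\,\nu^2N}\ge\frac{LR^2}{23625\,\nu^2N}.\qquad\square$$

The theorem makes no assumption on how the coefficients are found. With $m=0$ it covers the PRP method, spectral CGMs, arbitrary restarts, and exact minimization over the plane $x_k+\operatorname{span}\{g_k,d_{k-1}\}$. For general $m$, it shows that a guarantee $f_{N+1}-f^*\le CLR^2/N^2$ requires $(2m+1)^2\ge N/(24000C)$.

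## 4 The descent property and convergence rates

**Theorem 3** *Under A1–A3, Algorithm 1 satisfies $g_k^Td_k=-\|g_k\|^2$ and*

$$f_{N+1}-f^*\le\frac{LR^2}{2(N+1)}.$$

*Proof* The first claim follows from $g_k^Td_{k-1}=0$. Define $v_1=x_1$ and $v_{k+1}=x_k+d_k/L$. For $k\ge2$ we have $v_k-x_k=(1-L\alpha_{k-1})d_{k-1}/L$. Hence, for all $k$,

$$g_k^T(v_k-x_k)=0,\qquad v_{k+1}=v_k-g_k/L.$$

By [10, Theorem 2.1.5], A2 implies $g_k^T(x_k-x^*)\ge f_k-f^*+\|g_k\|^2/(2L)$. It follows that

$$\|v_{k+1}-x^*\|^2\le\|v_k-x^*\|^2-\frac2L(f_k-f^*).$$

Sum over $1\le k\le N+1$ and use that $f_k$ is nonincreasing. □

**Theorem 4** *Under A1–A3, Algorithm 2 satisfies $g_k^Td_k\le-\|g_k\|^2$ and*

$$f_{N+1}-f^*\le\frac{144LR^2}{N^2}.$$

*Proof* The descent property follows from (3) for odd indices and from the sign of $\tau_j$ for even ones.

Let $k=2j-1$. Since $\|d_k\|^2\le2\|g_k\|^2$, the exact step gives $f_k-f_{k+1}\ge\|g_k\|^2/(4L)$. Thus $a_j^2\ge A_j/(2L)$, and

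$$\sqrt{A_j}-\sqrt{A_{j-1}}\ge\frac{a_j}{2\sqrt{A_j}}\ge\frac1{\sqrt{8L}}.$$

So $A_j\ge j^2/(8L)$.

Put $v_j=x_k+c_jd_{k-1}$, $\bar v_j=v_j-a_jg_k$ and

$$\Phi_j=2A_{j-1}(f_k-f^*)+\|v_j-x^*\|^2.$$

Convexity, the relation $g_k^T(v_j-x_k)=0$ and the definition of $a_j$ give

$$\|\bar v_j-x^*\|^2\le\|v_j-x^*\|^2-2a_j(f_k-f^*)+2A_j(f_k-f_{k+1}).$$

As $f_{k+2}\le f_{k+1}$, this implies

$$2A_j(f_{k+2}-f^*)+\|\bar v_j-x^*\|^2\le\Phi_j. \tag{13}$$

From $\beta_kd_{k-1}=d_k+g_k$ we obtain $r_j=\bar v_j-x_{k+1}$. Therefore

$$v_{j+1}=x_{k+1}+d_{k+1}/\tau_j=\bar v_j-g_{k+1}/\tau_j.$$

Since $f_1-f_2\le R\|g_1\|$, we have $\|v_{j+1}-\bar v_j\|\le R/(j(j+1))$. By (13) and the triangle inequality,

$$\sqrt{\Phi_{j+1}}\le\sqrt{\Phi_j}+\frac R{j(j+1)}.$$

As $\Phi_1\le R^2$, every $\Phi_j$ is at most $4R^2$. Hence $f_{2j+1}-f^*\le16LR^2/j^2$. For $N\ge2$ take $j=\lfloor N/2\rfloor\ge N/3$. For $N=1$ use $f_1-f^*\le LR^2/2$. □

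For a class of directions, let $E_N$ be the infimum, over all rules for its coefficients, of the supremum of $(f_{N+1}-f^*)/(LR^2)$. The supremum is over all dimensions and all problems satisfying A1–A3, and the iterates follow (1) and (3).

**Corollary 1** *Up to absolute constants, $E_N$ has the following order.*

| Directions | Order of $E_N$ |
|---|---|
| (2) with $\beta_k\ge0$ | $1$ |
| (2) with $\beta_k\in\mathbb R$ | $1/N$ |
| (4) with $\beta_k,\theta_k\in\mathbb R$ | $1/N^2$ |

*Proof* The first row follows from Theorem 1 and $f_1-f^*\le LR^2/2$. The second follows from Theorems 2 and 3. For the third, combine Theorem 4 with [10, Theorem 2.1.7]. That result provides a positive definite quadratic in dimension $2N+1$ on which $f_{N+1}-f^*\ge3LR^2/(32(N+1)^2)$ whenever $x_{k+1}\in x_1+\operatorname{span}\{g_1,\dots,g_k\}$ for all $k$. □

## 5 A lower bound under the weak Wolfe line search

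The algorithm in [4] uses the weak Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{14}$$

For fixed $\delta$ and large $N$, they reject the long first step of Section 3. We now show that a sequence of admissible steps has a similar effect. Consider the directions

$$d_k=-g_k+B_kd_{k-1}-\eta_k\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}g_{k-1},\qquad 0\le B_k\le\beta_k^{\rm DY},\quad 0\le\eta_k\le\lambda_k. \tag{15}$$

They include the family (5), steepest descent, the DY method and the hybrid parameter of [3] truncated at zero.

Write $p_k=-g_k^Td_k$. Then $p_k\ge\|g_k\|^2-B_kg_k^Td_{k-1}$, and $\beta_k^{\rm DY}=\|g_k\|^2/(p_{k-1}+g_k^Td_{k-1})$. So if $p_{k-1}>0$ and $0\le g_k^Td_{k-1}\le p_{k-1}$, then

$$p_k\ge B_kp_{k-1},\qquad p_k\ge\|g_k\|^2/2. \tag{16}$$

**Theorem 5** *Let $0<\delta\le1/40$, $\delta<\sigma<1$ and $\chi=\ln256/\ln(0.4/\delta)$. For every $N\ge1$ and $L,R>0$, there are $f$ and $x_1$ that satisfy A1–A3 and have the following property. For every rule that selects $B_k$ and $\eta_k$ in (15), there are step-lengths satisfying (14) for which*

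$$f_{N+1}-f^*\ge\frac{\delta LR^2}{3000\,(16N)^{\chi}}.$$

*Proof* Put $K=(40\delta)^{-1/2}\ge1$, $\psi=1/(16K)$ and $M=32N$. Then $\delta=6.4\psi^2$ and $(4K)^\chi=16$. Let $J$ be the least integer with $(4K)^J\ge16N$, and set

$$\gamma=M\psi^2(4K)^{-2J}\le\frac1{64M},\qquad S=\frac{K^J}{\sqrt M}.$$

We work in $\mathbb R^J\times\mathbb R^M$ and call the second block $\xi$. Let $e_0,\dots,e_{J-1}$ be the coordinate vectors of the first block, let $e_J=(0,\mathbf 1/\sqrt M)$, and write $[x]_i=e_i^Tx$. Define

$$f(x)=\frac12\sum_{j=1}^J\frac{(\psi[x]_{j-1}-[x]_j)_+^2}{(4K)^{2(j-1)}}+V_\gamma(\xi)+\frac12\sum_{i=0}^{J-1}\big(|[x]_i|-2K^i\big)_+^2,\qquad x_1=e_0.$$

Assumptions A1–A3 hold with $x^*=0$, $f^*=0$, $L=7$ and $R=1$.

*The first $J$ steps.* Write $d_j=\psi^ju_j$ and choose $x_{j+1}=x_j+K^ju_j$. We prove by induction that, for $j\le J$,

$$u_j\in\operatorname{span}\{e_0,\dots,e_j\},\qquad [u_j]_j=1,\qquad |[u_j]_i|\le(3\psi)^{j-i}\quad(i<j). \tag{17}$$

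Suppose (17) holds for all smaller indices. Then $x_j\in\operatorname{span}\{e_0,\dots,e_{j-1}\}$ and $[x_j]_{j-1}=K^{j-1}$. Since $3\psi K=3/16$, we also have

$$|[x_j]_i-K^i|\le K^i\sum_{l\ge1}(3/16)^l<K^i/4\qquad(i<j). \tag{18}$$

Hence only the $j$th term of the first sum in $f$ is nonzero at $x_j$, and

$$f_j=\tfrac12\psi^216^{-(j-1)},\qquad g_j=\psi^j(\psi e_{j-1}-e_j). \tag{19}$$

For $j=1$ this proves (17). At any index where (17) and (19) hold, $p_j=\psi^{2j}(1-\psi[u_j]_{j-1})$, and so

$$0.98\,\psi^{2j}\le p_j\le1.02\,\psi^{2j}. \tag{20}$$

For $j\ge2$ we have $g_j^Td_{j-1}=\psi^{2j}$, and thus $B_j\le\|g_j\|^2/p_{j-1}\le2\psi^2$. Formula (15) becomes

$$u_j=e_j-\psi e_{j-1}+(B_j/\psi)u_{j-1}+t(\psi e_{j-2}-e_{j-1})$$

for some $t\in[0,\psi]$. This gives (17).

The bound (18) therefore also holds at $x_{J+1}$, where $\xi=S\mathbf 1$ and only $V_\gamma$ is nonzero. So

$$F:=f_{J+1}=\tfrac12\gamma S^2=\tfrac12\psi^216^{-J},\qquad \|g_{J+1}\|=\gamma S,\qquad g_{J+1}^Td_J=-g_{J+1}^Tg_J=\psi^{2J+2}.$$

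For every $j\le J$ we now have $g_{j+1}^Td_j>0$. As $\alpha_j=(K/\psi)^j$, relations (19) and (20) give

$$\frac{f_j-f_{j+1}}{\alpha_jp_j}\ge\frac{7.5\psi^2}{1.02}>\delta.$$

Thus these steps satisfy (14).

*The remaining steps.* Define

$$\Omega'=\{x:\ V_\gamma(\xi)\le F,\ \ \xi_M\ge7S/8,\ \ |[x]_i-K^i|\le K^i/2\text{ for }i<J\}.$$

On $\Omega'$, (6) gives $\xi_i\ge3S/4$ for all $i$, and hence $[x]_J\ge3K^J/4$. It follows that $f=V_\gamma$ near each point of $\Omega'$, and that $f\ge9F/16$ on $\Omega'$.

For $k>J$, let $\alpha_k$ minimize $V_\gamma$ along $d_k$. Suppose $x_{J+1},\dots,x_k\in\Omega'$ with $k\le N$. We show that $x_{k+1}\in\Omega'$.

For $J+2\le l\le k$ we have $g_l^Td_{l-1}=0$, so $\eta_l=0$. Thus (16) applies for $J+1\le l\le k$, and each $d_l$ is a descent direction. Because $V_\gamma$ is quadratic, $\alpha_lp_l$ is twice its decrease in step $l$. With $E=d_{J+1}+g_{J+1}$, it follows that

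$$x_{k+1}-x_{J+1}\in TE+\operatorname{span}\{g_{J+1},\dots,g_k\},$$

where

$$0\le T=\sum_{l=J+1}^k\alpha_lB_{J+2}\cdots B_l\le\sum_{l=J+1}^k\frac{\alpha_lp_l}{p_{J+1}}\le\frac{2F}{p_{J+1}}.$$

The $\xi$-block of $E$ is a multiple of $\mathbf 1$. By (7) and induction, $g_l$ is supported on the first $l-J<M$ entries of $\xi$. Therefore only $TE$ changes $\xi_M$ or the coordinates $[x]_i$ with $i<J$.

By (15), $TE=a\,u_J+a'(\psi e_{J-1}-e_J)$. Using (16) and (20), we find

$$0\le a\le\frac{2F\psi^J}{p_J}\le\frac{K^J}{200},\qquad 0\le a'\le\frac{4F\psi^{J+2}}{\|g_{J+1}\|^2}=\frac{2K^J}M\le\frac{K^J}{16}.$$

So $\xi_M(x_{k+1})\ge15S/16$. By (17), each coordinate $[x]_i$ with $i<J$ has moved by less than $K^i/4$ from its value at $x_{J+1}$. Together with (18), this gives $x_{k+1}\in\Omega'$. The step satisfies (14), since $f_k-f_{k+1}=\alpha_kp_k/2$ and $g_{k+1}^Td_k=0$.

We conclude that $f_{N+1}\ge9F/16$; if $N\le J$, this already follows from the first phase. The minimality of $J$ gives $16^{-J}\ge(16N)^{-\chi}/16$. Substituting $\psi^2=\delta/6.4$ and $LR^2=7$ completes the proof. □

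For $\delta=0.01$, the value used in [4], we have $\chi<1.51$. So no member of that family attains the optimal rate for all admissible step-lengths. For the common value $\delta=10^{-4}$ we have $\chi<0.67$, which is worse than the exponent 1 of gradient descent with step-length $1/L$.

## 6 Conclusions

For smooth convex functions and the exact line search, we have found the best worst-case rate of three classes of CGMs in terms of the initial distance. Two-term methods have no rate with nonnegative parameters, and their best rate with real parameters is $1/N$. The term $\theta_kg_{k-1}$ improves this to the optimal $1/N^2$, but only if it stays active when the line search is exact. Under the weak Wolfe conditions, the worst-case exponent of the family (5) tends to zero with $\delta$.

The test functions depend on $N$ and have large level sets, so these results do not determine the best rates in terms of the level-set diameter or a condition number. Two further questions are not settled here: the sharp dependence on $m$ in Theorem 2, and a Wolfe-step lower bound for parameters of both signs.
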